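# Optimal Rates for Pliable Index Coding with Random Side Information of Density at Most One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pliable index coding with $m$ messages and $n$ receivers, where each receiver holds each message independently with a fixed probability $p$. Earlier work found the order of the optimal length of linear codes. For $p\le 1/2$ and $m^{\varepsilon}\le n\le p^{-(1-\varepsilon)m}$, we determine the optimal broadcast rate over all codes, with high probability as $m\to\infty$. For $p<1/2$, uncoded transmission is exactly optimal. For $p=1/2$, the optimal rate is $\lceil \lambda-\log_2(\lambda\ln(m^2/\lambda))+o(1)\rceil$, where $\lambda=\log_2 n$. Both converses come from the decoding-chain bound based on absent receivers. For $p>1/2$ and $m^\varepsilon\le n\le 2^{o(m)}$, coding saves a constant fraction of the transmissions. In that range we evaluate the decoding-chain bound to first order, but the optimal rate only up to a constant factor.

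## I. Introduction

In index coding [1], a sender broadcasts to receivers that each hold some messages and ask for a specified one. In the pliable version of Brahma and Fragouli [2], a receiver is content with any message that it lacks. The basic question is how short the broadcast can be.

Exact answers have so far required strong structure. Liu and Tuninetti [3] solved classes of symmetric problems. Ong, Vellambi and Kliewer [4] obtained lower bounds from the receivers that are *absent*, by building decoding chains that skip messages. With Sadeghi, they strengthened this bound and solved several nested classes, as well as every problem with at most four absent receivers [5], [6]. The strengthened bound holds for all codes, but evaluating it requires an optimisation over all decoding choices.

The standard model of an unstructured problem gives each of $n$ receivers each of $m$ messages independently with probability $p$. When $m$ is at most polynomial in $n$, Song and Fragouli [7] showed that the best linear code has length $\Theta(\log n)$. We know of no earlier determination of the leading constant, and of no earlier lower bound of this order for non-linear codes.

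In this paper, we evaluate the bound of [5] in the random model. Fix $p$ and $\varepsilon$, and let $m^{\varepsilon}\le n\le p^{-(1-\varepsilon)m}$. The following hold with high probability, with vector and non-linear codes allowed.

1. If $p<1/2$, the bound equals the length of the best uncoded transmission. So coding saves nothing (Theorem 2).
2. If $p=1/2$, the bound and the optimal rate are given by one explicit formula, which sums of two messages achieve (Theorem 3). The formula names a single integer, except near its jumps, where it leaves two consecutive integers. For $n$ polynomial in $m$, it reads
$$\Big\lceil \log_2\frac{n}{2\ln m\,\log_2 n}+o(1)\Big\rceil .$$
3. If $p>1/2$ and $\log n=o(m)$, the bound is asymptotic to $\log_{1/(1-p)}n$, and coding saves $\Theta(\log n)$ transmissions (Theorem 4). We do not determine the leading constant of the optimal rate in this case.

Section II fixes the model, and Section III explains the method by example. Sections IV and V show that a short code forces a large, easily described family of receivers to be absent. Section VI constructs codes, and Section VII derives the rates. The longest proof is in the Appendix.

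## II. Problem Formulation

Write $[1:m]=\{1,\dots,m\}$ and $\log=\log_2$. The sender has messages $X_1,\dots,X_m$ from a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Receiver $H\subsetneq[1:m]$ knows $X_H$, and its *request set* is $[1:m]\setminus H$. A problem is a set $\mathbb U$ of *present* receivers. All other receivers are *absent*.

A code consists of an encoder $\mathcal X^m\to\mathcal Y$ and a *decoding choice* $D$, with $D(H)\notin H$, such that each $H\in\mathbb U$ can recover $X_{D(H)}$ from the codeword and $X_H$. Its rate is $\log|\mathcal Y|/\log|\mathcal X|$. We use three quantities:

- $\beta^*$ is the infimum of the rates of all codes over all alphabets;
- $\beta_q$ is the least $\ell$ for which there is a code with $\mathcal X=\mathbb F_q$ and $\mathcal Y=\mathbb F_q^\ell$;
- $\gamma$ is the least number of uncoded messages that satisfy all present receivers.

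We recall the bound of [5]. Given $D$, start with $C=\emptyset$ and add one message at a time until $C=[1:m]$. If receiver $C$ is present, add $D(C)$. If it is absent, either add $D(B)$ for a present $B\subsetneq C$ with $D(B)\notin C$, or add an arbitrary new message, which is then called *skipped*. Let $S$ be the set of skipped messages, and put
$$L^*=\max_D\min_S|S|,\qquad \alpha=m-L^*,$$
where the minimum is over all runs. The codeword and $X_S$ determine every message, so $|\mathcal Y||\mathcal X|^{|S|}\ge|\mathcal X|^m$. Hence, for every $q$,
$$\alpha\le\beta^*\le\beta_q\le\gamma. \tag{1}$$

**The random model.** Fix $p,\varepsilon\in(0,1)$, and put $\bar p=1-p$. Draw $n$ receivers independently, each holding each message independently with probability $p$. Throughout, $m\to\infty$ and
$$m^{\varepsilon}\le n\le p^{-(1-\varepsilon)m}. \tag{2}$$
An event holds *with high probability* (whp) if its probability tends to one. Repeated receivers are merged. Since $np^m\to0$, whp no receiver holds all messages, and we disregard that event. Implied constants may depend on $p$ and $\varepsilon$.

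In asymptotic statements, $\ell$ is an integer with $\ell=\Omega(\log m)$ and $\ell\le(1-\varepsilon)m$. We always write $k=m-\ell$. Using $\binom m\ell\ge(m/\ell)^\ell$ separately for $\ell\le\sqrt m$ and $\ell>\sqrt m$ gives
$$\log\ell\,\log m=o\Big(\ln\binom m\ell\Big). \tag{3}$$

We say that whp $Y=\lceil y+o(1)\rceil$ if, for each fixed $\delta>0$, whp $\lceil y-\delta\rceil\le Y\le\lceil y+\delta\rceil$.

## III. A Motivating Example

Take $n=m$ and $p=1/2$.

### A. Existing lower bounds

The explicit bound of [4] is $m-L_{\max}$, where $L_{\max}$ is the length of a longest nested chain of absent receivers. Here the $m$ receivers $\emptyset,\{1\},\dots,[1:m-1]$ are whp all absent, so this bound is zero. A union bound over codes is not available either, since the alphabet is unrestricted.

### B. Two new ideas

**(a) Count absent receivers instead of codes.** A code of rate at most $\ell$ forces about $2^k$ receivers to be absent. A specified family of this size is absent with probability about $\exp(-n2^{-\ell})$. We take a union bound over short descriptions of such families. This is in the spirit of the container method [10], [11], although we use none of its theorems.

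**(b) Exchange skipped messages.** Suppose that $k$ skips are necessary and sufficient. Replacing two skipped messages by one other message must then fail, and the failure reveals further absent receivers.

For instance, with three messages, the transmission $X_1+X_2+X_3$ leaves the request sets $\{1,3\}$, $\{2,3\}$ and their union unserved. All three contain message 3. Skipping message 3 alone cannot suffice, so some unserved request set avoids it, namely $\{1,2\}$.

### C. A new lower bound

We show that the extra receivers from (b) always outweigh the extra description length of a complicated family. In the example, only about $m^{2\ell}$ families remain to be counted. This is also, roughly, the number of ways to choose $\ell$ sums of two messages. So the lower and upper bounds meet at $n2^{-\ell}\approx2\ell\ln m$.

## IV. Absent Receivers Forced by a Short Code

A *transversal* of a family of sets is a set that meets all its non-empty members.

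**Definition 1.** An *$\ell$-witness* is a family $\mathcal G$ of subsets of $[1:m]$ that contains $\emptyset$, is closed under unions, and has a smallest transversal of size exactly $k=m-\ell$.

The next proof uses closed sets, as in Gadouleau's treatment of network coding [8].

**Lemma 1.** If $\alpha\le\ell$, then some $\ell$-witness contains the request set of no present receiver.

*Proof.* Take $D$ attaining $L^*\ge k$. Call $C$ *closed* if $D(B)\in C$ for every present $B\subseteq C$. Intersections of closed sets are closed, $[1:m]$ is closed, and no present receiver is closed. Let $\mathcal G$ consist of the complements of the closed sets.

Let $S'$ be a transversal of $\mathcal G$. Build a decoding chain that skips only when $C$ is closed, and then skips an element of $S'\setminus C$. This shows that $|S'|\ge L^*\ge k$.

Finally, discarding all members that contain a given message preserves closure under unions, and lowers the smallest transversal size by at most one. Repeat this until that size is $k$. ∎

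Fix an $\ell$-witness $\mathcal G$ and a smallest transversal $T$. Put $I=[1:m]\setminus T$, so $|I|=\ell$. The *trace* of a set is its intersection with $T$. For $Q\subseteq T$ and $x\in I$, define:

- $M(Q)$, the union of the members of $\mathcal G$ whose trace lies in $Q$ and has size at most two;
- $M_x(Q)$, the union of those among them that avoid $x$;
- $N(x)=\{u\in T: x\in M(\{u\})\}$;
- $K(x)=\{u\in T: M_x(\{u\})=\emptyset\}$.

Both $M(Q)$ and $M_x(Q)$ belong to $\mathcal G$, and they coincide if $x\notin M(Q)$.

**Lemma 2.** The trace of $M(Q)$ is $Q$. The trace of $M_x(Q)$ contains $Q\setminus K(x)$, and it equals $Q$ if $|Q\cap K(x)|\ne1$.

*Proof.* For $u\in T$, the set $T\setminus\{u\}$ is not a transversal, so some member has trace $\{u\}$. If $u\notin K(x)$, such a member can be chosen to avoid $x$.

For distinct $u,v\in K(x)$, the set $(T\setminus\{u,v\})\cup\{x\}$ is too small to be a transversal. So some member avoiding $x$ has a non-empty trace inside $\{u,v\}$. By the definition of $K(x)$, this trace is $\{u,v\}$. ∎

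## V. Short Descriptions of Absent Receivers

### A. Unbalanced side information

Idea (a) alone suffices for the results with $p\ne1/2$. Let $R$ denote the request set of one random receiver.

**Lemma 3.** Put $d_0=\lceil2\log_{1/p}\ell\rceil$. For large $m$, there are collections $\mathfrak C_0,\dots,\mathfrak C_\ell$ of families, with $|\mathfrak C_j|\le\binom m\ell(\ell m^{d_0})^j$, such that every $\ell$-witness contains a family from some $\mathfrak C_j$. Each $\mathcal C\in\mathfrak C_j$ has the following properties.

1. If $j=0$, then $\mathcal C$ consists of all subsets of some set of size $k$.
2. If $p<1/2$ and $j\ge1$, then $\Pr[R\in\mathcal C]\ge c^jp^\ell$, where $c=(\bar p/p)^{1/3}>1$.
3. If $p>1/2$, then $\Pr[R\in\mathcal C]\ge\bar p^{\,\ell}/2$.

*Proof.* For each $y\in I$, list $\min\{d_0,|N(y)|\}$ elements of $N(y)$. Let $j$ be the number of non-empty lists, and let $\mathcal Q$ consist of the sets $Q\subseteq T$ that meet every list of length $d_0$. For $Q\in\mathcal Q$,
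$$\bigcup_{u\in Q}M(\{u\})=Q\cup\{y\in I: Q\text{ meets the list of }y\}.$$
Let $\mathcal C$ be the family of these sets. It is determined by $I$ and the lists, which gives the count. Property 1 is immediate.

Put $Q=R\cap T$, and let $h(Q)$ be the number of lists that it meets. Then $\Pr[Q\notin\mathcal Q]\le\ell p^{d_0}\le1/\ell$, and
$$\Pr[R\in\mathcal C]=\Pr[Q\in\mathcal Q]\;\mathbb E\big[\bar p^{\,h(Q)}p^{\ell-h(Q)}\,\big|\,Q\in\mathcal Q\big].$$
This gives property 3. If $p<1/2$, then $\mathbb E[h(Q)\mid Q\in\mathcal Q]\ge j(\bar p-1/\ell)\ge j/2$. By Jensen's inequality, $\Pr[R\in\mathcal C]\ge(1-1/\ell)p^\ell(\bar p/p)^{j/2}$, which gives property 2. ∎

### B. Balanced side information

At $p=1/2$, the factor $c^j$ disappears, and we need idea (b).

A family *costs* $b$ bits if it can be reconstructed from a binary string of length at most $b$. The reconstruction rule is fixed in the proof below and depends only on $m$ and $\ell$. So at most $2^{b+1}$ families cost $b$ bits. Put
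$$\kappa=\ell\log m .$$

**Theorem 1.** For large $m$, every $\ell$-witness $\mathcal G$ satisfies at least one of the following, with error terms uniform in $\mathcal G$.

**(A)** For some integer $g\ge1$, it has a subfamily with at least $g2^k$ members that costs $g\kappa/2$ bits.

**(B)** It contains $\mathcal B\setminus\mathcal E$ for two families with $|\mathcal B|=2^k$ and $|\mathcal E|\le2^k/\ell$, where $\mathcal B$ costs $\log\binom m\ell+(1+o(1))\kappa$ bits and $\mathcal E$ costs $o(\kappa\log\ell)$ bits.

*Proof.* See the Appendix.

**Lemma 4.** Let $p=1/2$, and fix $\delta>0$. If $n2^{-\ell}\ge(1+\delta)\,\ell\ln(m^2/\ell)$, then whp $\alpha>\ell$.

*Proof.* Put $\nu=n2^{-\ell}$, and note that $\nu\ge\kappa\ln2$. By Lemma 1, it suffices to show that whp every $\ell$-witness contains one of the $n$ request sets.

A family of size at least $g2^k$ contains none of them with probability at most $e^{-g\nu}\le2^{-g\kappa}$. So the probability that some family as in (A) contains none is at most $\sum_{g\ge1}2^{1-g\kappa/2}=o(1)$.

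For (B), fix a small $\xi>0$ with $(1+\delta)(1-\xi\ln(e/\xi))>1$. The number of draws that fall in a given $\mathcal B$ is binomial with mean $\nu$. By Chernoff's bound, it is at most $\xi\nu$ with probability at most $\exp(-\nu(1-\xi\ln(e/\xi)))$. There are at most $\exp((1+o(1))\ell\ln(m^2/\ell))$ choices of $\mathcal B$. So whp each receives more than $\xi\nu$ draws.

A given $\mathcal E$ receives at least $\xi\nu$ draws with probability at most
$$(e/(\xi\ell))^{\xi\nu}=2^{-\Omega(\kappa\log\ell)}.$$
There are $2^{o(\kappa\log\ell)}$ choices of $\mathcal E$. So whp each receives fewer than $\xi\nu$ draws, and every $\mathcal B\setminus\mathcal E$ contains a request set. ∎

## VI. Matching Codes

Part 1 of the next lemma is a standard second-moment calculation, similar to that for dominating sets in random graphs [9].

**Lemma 5.** Let $p\le1/2$, and fix $\delta\in(0,1)$.

1. If $np^\ell\le(1-\delta)\ln\binom m\ell$, then whp $\gamma\le\ell$.
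2. If $p=1/2$ and $n2^{-\ell}\le(1-\delta)\,\ell\ln(m^2/\ell)$, then whp there are $\ell$ sums of two messages that satisfy all receivers, over every field.

*Proof.* In each case we give $\Lambda$ candidate codes. Each has a failure event of probability $a=p^\ell$, outside which a random receiver is satisfied. Two candidates fail together with probability $ap^\rho$, where $\rho$ is an integer that is positive for distinct candidates. Put $r=\lceil2\log\ln\Lambda\rceil$, which will be $O(\log\ell)$. We check that two independent uniform candidates satisfy
$$\Pr[\rho\le r]\le\Lambda^{-1+o(1)}. \tag{4}$$

For part 1, the candidates are the $\Lambda=\binom m\ell$ sets $J$ of $\ell$ messages. Failure means $J\subseteq H$, so $\rho=|J'\setminus J|$. For each $J$, at most $(m+1)^{2r}$ sets $J'$ have $\rho\le r$. Now (3) gives (4).

For part 2, fix disjoint sets $A_1,\dots,A_\ell,V\subseteq[1:m]$ with $|A_i|=\lfloor(1-\varepsilon)m/\ell\rfloor$ and $|V|=\lfloor\varepsilon m\rfloor$. A candidate chooses $a_i\in A_i$ and $v_i\in V$, and sends $X_{a_i}+X_{v_i}$ for each $i$. Thus $\Lambda=(|A_1||V|)^\ell$ and $\ln\Lambda\sim\ell\ln(m^2/\ell)$.

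The edges $a_iv_i$ form a forest on $[1:m]$. Failure means that $H$ is a union of its components, which has probability $2^{-\ell}$. Add the edges $a_i'v_i'$ of a second candidate in order. Then $\rho$ is the number of edges that merge two components.

Initially each component has at most one vertex in $V$, so distinct candidates have $\rho\ge1$. After at most $r$ merges, each component has at most $r+1$ vertices in $V$. The next edge fails to merge only if $a_i'=a_i$ and $v_i'$ lies in the component of $v_i$. This has conditional probability at most $(r+1)\Lambda^{-1/\ell}$. Hence
$$\Pr[\rho\le r]\le2^\ell\big((r+1)\Lambda^{-1/\ell}\big)^{\ell-r}=\Lambda^{-1+o(1)}.$$

In both cases, let $Y$ count the candidates that fail for no receiver. For large $m$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\Big(\frac{1-2a+ap^\rho}{(1-a)^2}\Big)^n\le\mathbb E\exp\frac{nap^\rho}{(1-a)^2}\le\mathbb E\,\Lambda^{(1-\delta/2)2^{-\rho}}.$$
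The cases $\rho=0$, $1\le\rho\le r$ and $\rho>r$ contribute at most $\Lambda^{-\delta/2}$, $\Lambda^{-1/2+o(1)}$ and $e^{1/\ln\Lambda}$, respectively. The ratio therefore tends to one, and whp $Y>0$. ∎

In the other direction, a union bound gives, for every $p$,
$$\Pr[\gamma\le\ell]\le\binom m\ell e^{-np^\ell}+o(1). \tag{5}$$

## VII. Applications of Results

Put $\lambda=\log_{1/p}n$, and define
$$\ell_{\rm u}=\log_{1/p}\frac{n}{\ln\binom m{\lfloor\lambda\rfloor}},\qquad \ell_{\rm c}=\log\frac{n}{\lambda\ln(m^2/\lambda)},$$
the second only for $p=1/2$.

An integer $\ell$ within a bounded distance of either value equals $\lambda-O(\log\lambda)$, and is at most $\lambda$ for large $m$. So it satisfies the assumptions of Section II. Using (3) for the first relation, we get
$$np^\ell\sim p^{\ell-\ell_{\rm u}}\ln\binom m\ell,\qquad n2^{-\ell}\sim2^{\ell_{\rm c}-\ell}\,\ell\ln(m^2/\ell). \tag{6}$$
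Apply Lemma 5 at $\ell=\lceil\ell_{\rm u}+\delta\rceil$, and (5) at $\ell=\lceil\ell_{\rm u}-\delta\rceil-1$. For $p\le1/2$, this gives whp
$$\gamma=\lceil\ell_{\rm u}+o(1)\rceil. \tag{7}$$

### A. Optimal rates for density below one half

**Theorem 2.** Fix $p<1/2$, and let $n$ satisfy (2). Then whp, for every $q$,
$$m-L^*=\beta^*=\beta_q=\gamma=\lceil\ell_{\rm u}+o(1)\rceil .$$

*Proof.* Take $c$ from Lemma 3. Choose $\delta\in(0,1/2)$ so that $c_1:=p^{2\delta}c>1$, and put $\ell_1=\lceil\ell_{\rm u}+\delta\rceil$. By (7), whp $\gamma-1\in\{\ell_1-2,\ell_1-1\}$. By (1), it suffices to show, for each of these two values of $\ell$, that whp $\alpha\le\ell$ implies $\gamma\le\ell$.

Put $\Lambda=\binom m\ell$. By (6), $np^\ell\ge p^{2\delta}\ln\Lambda$ for large $m$. By (3), $\ell m^{d_0}=\Lambda^{\eta}$ with $\eta=o(1)$. The probability that some family in some $\mathfrak C_j$ with $j\ge1$ contains no request set is therefore at most
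$$\sum_{j\ge1}\Lambda^{1+\eta j-c_1^j}\le\sum_{j\ge1}\Lambda^{-(c_1-1-\eta)j}=o(1).$$
Outside this event, suppose that $\alpha\le\ell$. Lemmas 1 and 3 give a set of $k$ messages that includes no request set. Sending the other $\ell$ messages satisfies every receiver. ∎

### B. Optimal rates for density one half

**Theorem 3.** Let $p=1/2$, and let $n$ satisfy (2). Then whp each of $m-L^*$, $\beta^*$ and $\beta_q$, for every $q$, equals
$$\Big\lceil\log\frac{n}{\log n\cdot\ln(m^2/\log n)}+o(1)\Big\rceil .$$
The same expression is achieved by sums of two messages. In particular, if $\ell_{\rm c}$ stays bounded away from the integers, then whp such sums are optimal and the decoding-chain bound is tight.

*Proof.* Fix $\delta>0$. By (6), Lemma 4 applies at $\ell=\lceil\ell_{\rm c}-\delta\rceil-1$, and part 2 of Lemma 5 applies at $\ell=\lceil\ell_{\rm c}+\delta\rceil$. Now use (1). ∎

### C. Bounds for density above one half

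**Theorem 4.** Fix $p>1/2$, and let $m^\varepsilon\le n\le2^{o(m)}$. Put $\theta=\min_{a\ge1}(1-a\bar pp^{a-1})$, where $a$ is an integer. Then $\theta<p$, and whp, for every $q$,
$$m-L^*\sim\log_{1/\bar p}n,\qquad \beta_q\le(1+o(1))\log_{1/\theta}n,\qquad \gamma\sim\log_{1/p}n .$$

*Proof.* Taking $a=2$ gives $\theta\le p^2+\bar p^2<p$. A sum of $a$ messages satisfies every receiver that lacks exactly one of them. So $\ell$ sums over disjoint sets of the best size leave at most $n\theta^\ell$ receivers unsatisfied on average. This gives the bound on $\beta_q$. The case $a=1$ and (5) give the estimate for $\gamma$.

Fix a small $\delta>0$, and take $\ell=\lfloor(1-\delta)\log_{1/\bar p}n\rfloor$. Lemma 3 supplies $\exp(O(\log^3n))$ families. Each contains no request set with probability at most $\exp(-n^\delta/2)$. By Lemma 1, whp $\alpha>\ell$.

For the reverse bound, fix a set $V$ of $\lceil2\log_{1/p}n\rceil$ messages. Whp every receiver lacks one of them, so we can choose $D$ with values in $V$. In any decoding chain, the receiver that supplies an unskipped message lacks that message and all later ones. So a chain with at least $i+j$ unskipped messages yields $i$ distinct receivers that all lack the same $j$ messages of $V$.

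Take $j=\lceil(1+\delta)\log_{1/\bar p}n\rceil$. Such receivers exist with probability at most
$$2^{|V|}(n\bar p^{\,j})^i\le2^{|V|}n^{-\delta i},$$
which tends to zero for a large constant $i$. Hence whp $\alpha<i+j$. ∎

**Corollary 1.** Let $n\ge m^\varepsilon$ and $\log n=m^{o(1)}$. Whp the saving $\gamma-\beta^*$ due to coding is

- zero if $p<1/2$;
- exactly one if $p=1/2$ and $\ell_{\rm c}$ stays bounded away from the integers;
- $\Theta(\log n)$ if $p>1/2$.

*Proof.* For $p=1/2$, we have $\ln\binom m{\lfloor\lambda\rfloor}\sim\lambda\ln m$ and $\lambda\ln(m^2/\lambda)\sim2\lambda\ln m$. So $\ell_{\rm u}-\ell_{\rm c}\to1$. Apply (7) and Theorems 2–4. ∎

## Appendix

*Proof of Theorem 1.* Put $d=\lceil20\log\ell\rceil$. We use repeatedly that
$$(3/4)^d\le\ell^{-8},\qquad d^{O(1)}=o(\ell),\qquad \log^2d=o(\log m).$$
All probabilities refer to a uniformly random subset $Q$ of $T$, until Step 5 restricts its range.

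Steps 1–3 select messages, called centres, each of which reveals many new members of $\mathcal G$. Step 4 derives (B) when there are few centres. Steps 5–7 derive (A) when there are many.

### Step 1: Cells

We choose disjoint sets $e_1,e_2,\dots\subseteq T$ of size one or two, starting with an arbitrary singleton. A message of $I$ is *saturated* once it lies in at least $d$ of the sets $M(e_j)$. While there is a further such set $e$, disjoint from those chosen, for which $M(e)$ contains at least $\ell/d^7$ unsaturated messages of $I$, we add it.

Each message is counted in at most $d$ additions. So the process ends with $z\le d^8+1$ sets. Put $Z=e_1\cup\dots\cup e_z$ and $T'=T\setminus Z$. For every $e\subseteq T'$ of size one or two,
$$M(e)\text{ contains fewer than }\ell/d^7\text{ unsaturated messages of }I. \tag{8}$$

The *cells* are $e_1,\dots,e_z$ and the singletons of $T'$. They partition $T$. The *pattern* of $y\in I$ on a cell $e$ is $\{A\subseteq e: y\in M(A)\}$. At most eight patterns are possible on a cell. The cell is *active* for $y$ if the pattern is non-empty, that is, if $y\in M(e)$.

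Say that $Q$ *separates* $x$ and $y$ if, for some cell $e$, the set $M(Q\cap e)$ contains exactly one of them. If their patterns differ on $h$ cells, independence gives
$$\Pr[Q\text{ does not separate }x\text{ and }y]\le(3/4)^h. \tag{9}$$

### Step 2: Sketches

Let $\Gamma$ be a collection of subsets of $T'$ of size one or two. A *sketch* of $\Gamma$ is a short record that usually decides whether $Q$ contains a member of $\Gamma$. The construction resembles the kernel for vertex cover in [12].

If $\Gamma$ has $d$ disjoint members, list them. The sketch answers yes if $Q$ contains one of them, and is otherwise silent.

If not, the union of a maximal disjoint subcollection has fewer than $2d$ elements and meets every member of $\Gamma$. For each of these elements $u$, list $d$ members containing $u$, or all of them if there are fewer. Call $u$ *full* in the first case. The sketch answers yes if $Q$ contains a listed member. It answers no if $Q$ contains neither a listed member nor a full element. Otherwise it is silent.

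A sketch lists at most $2d^2$ members and takes $O(d^2\log m)$ bits. It is silent with probability at most $\max\{(3/4)^d,\,2d\,2^{-d}\}\le\ell^{-8}$. Its answers are correct for $\Gamma$, and also for any subcollection that retains the listed members.

For $x,y\in I$, let $\Gamma(y)$ consist of the sets $e\subseteq T'$ of size one or two with $y\in M(e)$. Define $\Gamma_x(y)\subseteq\Gamma(y)$ in the same way using $M_x$. Then $y\in M(Q\cap T')$ iff $Q$ contains a member of $\Gamma(y)$, and likewise for $M_x$ and $\Gamma_x(y)$.

Fix a sketch of each $\Gamma(y)$. Say that $x$ *disturbs* $y$ if $x\in M(e)$ for some $e$ listed in this sketch. If $x$ does not disturb $y$, the sketch is also correct for $\Gamma_x(y)$.

Call an unsaturated message *regular* if it disturbs at most $\ell/d^3$ messages, and *irregular* otherwise. By (8), each $y$ is disturbed by at most $2\ell/d^5$ unsaturated messages. So there are at most $2\ell/d^2$ irregular messages.

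### Step 3: Centres

Call $Q$ *admissible* for $x$ if $|Q\cap T'\cap K(x)|\ne1$. This has probability at least $1/2$.

We choose centres one at a time. A regular message $x$ is eligible if, with probability at least $1/5$, the set $Q$ is admissible for $x$ and separates $x$ from every centre already chosen. We stop when there are $d^{18}$ centres or no message is eligible.

### Step 4: Fewer than $d^{18}$ centres give (B)

Suppose that we stop with fewer than $d^{18}$ centres. For each centre $x$, take $2d$ elements of $N(x)\cap T'$, or all of them if there are fewer. Let $Z^+$ consist of these elements and $Z$. It is a union of cells, and $|Z^+|\le d^{20}$.

Every regular message $y$ has two properties.

*(i) Its patterns differ from those of some centre on only $O(\log d)$ cells.*

Since $y$ is not eligible, $Q$ fails to separate it from some centre with probability at least $1/2-1/5$. For one particular centre, this probability is at least $3/(10d^{18})$. Now apply (9).

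*(ii) If it has fewer than $d$ active cells in $Z^+$, then it has at most one outside $Z^+$.*

Suppose that it has two, $\{u\}$ and $\{v\}$. A centre with no active cell outside $Z^+$ is separated from $y$ whenever $Q$ meets $\{u,v\}$. Every other centre has at least $2d$ active cells in $Z^+$, so it differs from $y$ on at least $d$ cells. By (9), all these other centres are separated from $y$ with probability $1-o(1)$. The set $Q$ is admissible for $y$ and meets $\{u,v\}$ with probability at least $1/2-1/4$. So $y$ is eligible, a contradiction.

Call $y\in I$ *heavy* if it has at least $d$ active cells in $Z^+$, or if it is irregular and has at least $d$ active cells in total. Every saturated message is heavy. Let $I_{\rm h}$ be the set of heavy messages, and put
$$\mathcal B=\Big\{I_{\rm h}\cup\bigcup_{\text{cells }e}M(Q\cap e)\;:\;Q\subseteq T\Big\}.$$
The member indexed by $Q$ has trace $Q$, so $|\mathcal B|=2^k$. The following data determine $\mathcal B$.

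- The set $I$ and the status of each of its messages: $\log\binom m\ell+O(\ell)$ bits.
- The set $Z^+$, its cells, and the patterns of the centres on them: $d^{O(1)}\log m=o(\kappa)$ bits.
- The active cells and patterns of the irregular messages that are not heavy: $O(d\log m)$ bits each, and $O(\kappa/d)$ in total.
- For each regular message that is not heavy, a centre as in (i), the differences from it within $Z^+$, and the possible active cell outside $Z^+$: $\log m+O(\log^2d)$ bits each.

The total is at most $\log\binom m\ell+(1+o(1))\kappa$.

For each heavy message, select $d$ active cells, inside $Z^+$ whenever possible. Let $\mathcal E$ consist of the members of $\mathcal B$ whose trace contains none of the selected cells of some heavy message. Then $|\mathcal E|\le\ell(3/4)^d2^k\le2^k/\ell$. For every other member, $I_{\rm h}\subseteq\bigcup_eM(Q\cap e)$, so that member lies in $\mathcal G$.

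The family $\mathcal E$ is determined by the data above and the selected cells. It costs $O(\kappa+\ell d\log d)=o(\kappa\log\ell)$ bits. This proves (B).

### Step 5: Many centres give many members

Suppose now that there are $d^{18}$ centres. Assign to each centre $x$ an element of $K(x)\cap Z$, or any element of $Z$ if that set is empty. Classify the centres by this element and by their pattern on its cell. There are at most $16z\le d^9$ classes.

Put $s=d^9$. We obtain centres $x_1,\dots,x_s$, kept in their original order, with the same element $w$ and the same pattern on the cell $e^*$ containing $w$.

From now on, $Q$ is uniform among the subsets of $T\setminus e^*$, of which there are at least $2^{k-2}$. The index $j$ runs over the cells $e_j\ne e^*$ in $Z$. An *option* is a non-empty subset of one of these cells, so there are at most $3z$ options. For an option $A$, put
$$F_i(A)=M_{x_i}(A\cup\{w\}),$$
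and put $F_i(\emptyset)=\emptyset$. If $A$ meets $K(x_i)$, then $w\in K(x_i)$. So in all cases Lemma 2 gives
$$F_i(A)\cap(T\setminus\{w\})=A. \tag{10}$$

Define
$$G_i(Q)=M_{x_i}(Q\cap T')\cup\bigcup_jF_i(Q\cap e_j)\in\mathcal G .$$
If $Q$ is admissible for $x_i$, then $G_i(Q)\cap(T\setminus\{w\})=Q$. Moreover, $G_i(Q)$ avoids $x_i$ and contains $M(Q\cap e)$ for every cell $e$ with $x_i\notin M(Q\cap e)$. So $G_i(Q)\ne G_{i'}(Q)$ whenever $Q$ separates $x_i$ and $x_{i'}$.

Call $(i,Q)$ *fresh* if $Q$ is admissible for $x_i$ and separates it from each of $x_1,\dots,x_{i-1}$. Distinct fresh pairs give distinct members of $\mathcal G$. The cell $e^*$ affects neither admissibility nor separation among these centres. So, for each $i$, the pair $(i,Q)$ is fresh with probability at least $1/5$.

It now suffices to give a description of $o(s\kappa)$ bits with the following property. Given $(i,Q)$, it either returns $G_i(Q)$ or returns nothing, and for each $i$ the probability that $Q$ is admissible but nothing is returned is $o(1)$. The returned sets then number at least $(1/5-o(1))s2^{k-2}$, which gives (A) with $g=\lfloor s/25\rfloor$.

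### Step 6: Frequently exposed messages have few profiles

For $y\in I$ and an option $A$, the *$A$-profile* of $y$ is $\{i: y\in F_i(A)\}$. Call $A$ *open* for $y$ if this profile is not all of $[1:s]$. The empty set also counts as open.

Say that $Q$ *exposes* $y$ if $y\notin M(Q\cap T')$ and every $Q\cap e_j$ is open for $y$. Let $\pi(y)$ be the probability of this event. Conditional on it, the sets $Q\cap e_j$ are independent, and each is uniform on at most four open sets. Put $t=d^{18}$. Call $y$ *frequent* if $\pi(y)\ge t^2/\ell$, and *rare* otherwise.

**Claim.** Either (A) holds, or for each option $A$ the frequent messages have at most $1+32\ell/t$ distinct $A$-profiles.

Let $\mathcal W\subseteq\mathcal G$ consist of all sets
$$M(Q\cap T')\cup\bigcup_j\bigcup_{i\in J_j}F_i(Q\cap e_j), \tag{11}$$
where the $J_j\subseteq[1:s]$ are arbitrary and none of the sketches of the $\Gamma(y)$ is silent at $Q$. This family is determined by $I$, the cells, $w$, the sketches and the sets $F_i(A)$. By (10), each $F_i(A)$ takes $\ell+1$ bits. So $\mathcal W$ costs $O(d^2\kappa+d^{17}\ell)\le t\kappa/2$ bits. Unless (A) holds, $|\mathcal W|<t2^k$.

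Fix an option $A$. Among the frequent messages for which $A$ is open, choose one representative $y$ of each $A$-profile. Consider the sets $Q$ that expose $y$, meet the cell of $A$ exactly in $A$, and leave no sketch silent. They have probability at least
$$\pi(y)/4-\ell^{-7}\ge t^2/(8\ell).$$
For each such pair $(y,Q)$, take $J_j=\{i: y\notin F_i(Q\cap e_j)\}$ in (11). The resulting set avoids $y$. Each $J_j$ is non-empty, so by (10) the set determines $Q$.

Two representatives $y,y'$ with the same $Q$ give different sets. Indeed, some $F_i(A)$ contains exactly one of them, say $y'$. Then $y'$ belongs to the set for $y$, but not to its own.

Each representative thus contributes at least $2^{k-2}t^2/(8\ell)$ members of $\mathcal W$, all distinct. So there are fewer than $32\ell/t$ representatives. Allowing for the profile $[1:s]$ proves the claim.

### Step 7: The description

We may assume the second alternative of the claim. The following data are recorded once.

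- The set $I$, the cells, $w$, and the sketches of the $\Gamma(y)$: $O(d^2\kappa)$ bits.
- The open options of each message, and whether it is frequent: $O(z\ell)$ bits.
- For each option, a table of the profiles of the frequent messages: $O(zs(1+\ell/t))=O(\ell)$ bits in total.
- The position of each frequent message in each table: $O(z\ell\log\ell)$ bits.

These total $O(d^8\kappa)=o(s\kappa)$ bits. It remains to spend $o(\kappa)$ bits for each $i$.

First, list $d$ elements of $K(x_i)\cap T'$, or all of them if there are fewer. A shorter list decides admissibility. A list of length $d$ certifies admissibility whenever $Q$ contains two of its elements, which fails with probability $(d+1)2^{-d}$. We return nothing unless admissibility is certified.

Next, record the options $A$ with $w\in F_i(A)$, and the set of messages that $x_i$ disturbs. So far this takes $O(d\log m+\ell)$ bits, and it determines the trace of $G_i(Q)$. We decide whether $y\in G_i(Q)$, for each $y\in I$, as follows.

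1. *The message $y$ is disturbed.* Record a sketch of $\Gamma_{x_i}(y)$. Also list $d$ cells that have an option $A$ with $y\in F_i(A)$, or all such cells if there are fewer, together with all such options in them. Membership is undecided only if the sketch is silent, or if $d$ cells are listed and no $Q\cap e_j$ is a listed option. This has probability at most $2\ell^{-8}$. Since $x_i$ is regular, the cost over all such $y$ is $O((\ell/d^3)\,d^2\log m)=O(\kappa/d)$.

2. *The message $y$ is undisturbed and frequent.* Its profiles and the sketch of $\Gamma(y)$ decide membership, unless the sketch is silent. No further bits are needed.

3. *The message $y$ is undisturbed and rare.* Put $h=\lceil10\log t\rceil$. List $h$ cells that have an option $A$ which is open for $y$ and satisfies $y\in F_i(A)$, or all such cells if there are fewer, together with all such options in them. This takes $O(\log^2d)$ bits.

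   Suppose that the sketch of $\Gamma(y)$ is not silent. Then we know whether $Q$ exposes $y$. If it does not, or if some $Q\cap e_j$ is a listed option, then $y\in G_i(Q)$. Otherwise, if fewer than $h$ cells are listed, then $y\notin G_i(Q)$. In the remaining case, $Q$ exposes $y$ and misses the listed options in $h$ cells. By the conditional independence noted in Step 6, this has probability at most
   $$\pi(y)(3/4)^h\le\frac{t^2}{\ell}\,t^{-4}.$$

Summing over $y$, some membership is undecided with probability at most $2\ell^{-7}+t^{-2}=o(1)$. The cost for each $i$ is
$$O(d\log m+\kappa/d+\ell\log^2d)=o(\kappa).$$
This is the description required in Step 5, so (A) holds. ∎
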